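\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assume}{Assumption}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\def\qedp{\hspace*{\fill}~{\tiny $\blacksquare$}}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{On exact conditions for quadratic stabilization of Lur'e systems from noisy data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We design state feedback for an unknown linear system interconnected with a nonlinearity. The nonlinearity obeys one known quadratic constraint, negative definite in its output. Input, state and nonlinearity are sampled in an experiment affected by noise with a known energy bound. We give a necessary and sufficient condition for one gain and one quadratic Lyapunov function to ensure absolute stability of all the systems consistent with the data. The condition asks for either a linear matrix inequality (LMI) or a property of the second smallest eigenvalue of the same matrix. It is convex, needs no rank assumption on the data, and reduces to LMIs for noiseless data and for scalar nonlinearities. For discrete-time systems with known nonlinearity channels, we also find the factors $\rho_1,\rho_2$ by which the sector and the set of consistent systems must be shrunk for the LMI alone to be necessary. The sharp regions are $\rho_1^2+\rho_2^2\le1$ for quadratic stabilization by linear feedback, and $\rho_1\le(1-\rho_2^2)/(1+\rho_2^2)$ for quadratic stabilization by arbitrary state feedback.
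\end{abstract}

\section{Introduction}

Direct data-driven control computes a feedback law from measurements, without first selecting a model. For linear systems, the lemma of Willems et al.\ \cite{willems} led to a data-based parametrization of the closed loop \cite{formulas}. For noise of bounded energy, necessary and sufficient conditions for quadratic stabilization followed from a matrix $S$-lemma \cite{slemma} and from Petersen's lemma \cite{bisoffi}.

Luppi, De Persis and Tesi \cite{luppi} brought this approach to systems whose nonlinearity satisfies a quadratic constraint with blocks $Q,S,R$. Their main result \cite[Theorem 1]{luppi} is an LMI for absolute stabilization with a quadratic Lyapunov function. It assumes noiseless data of full row rank. The LMI is necessary and sufficient for a regular constraint with $Q\succeq0$, and sufficient for $Q\preceq0$. Noise is left there as an open issue, and the journal version \cite{luppiJ} adds semidefinite programs for perturbed data. For a scalar sector nonlinearity, van Waarde and coauthors characterize informativity for absolute quadratic stabilization, with noiseless \cite{finsler} and noisy data \cite{qmi}. Their notion fixes the multiplier of the $S$-procedure before quantifying over the systems that explain the data, so all these systems must share one multiplier. Performance analysis from noiseless data is treated in \cite{noori}.

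With noisy data there are two sources of uncertainty, the nonlinearity and the linear part, and the $S$-procedure with two real constraints is lossy. This is familiar in model-based robust control \cite{packard}, where the loss is at most $\pi/2$ for any number of full blocks \cite{bnr}. It is also known that nonlinear feedback does not improve quadratic stabilizability with one block \cite{rotea}, but can do so under structured uncertainty \cite{petersen}. In this paper we remove the loss, and we measure it exactly.

Our main tool comes from the study of three quadratic forms. The cases in which the usual $S$-procedure fails are described in \cite{ai}. Building on \cite{agrachev}, Blekherman and Dunbar \cite[Proposition 3.4]{bd} consider three forms without a common nontrivial real zero. They certify that the corresponding inequalities are infeasible by a definite combination, or by a noncontractible loop of combinations with at most one nonpositive eigenvalue. Lemma \ref{lem:S} below is a version of that certificate. It has no hypothesis on the forms, replaces the loop by a test along rays, and has an elementary proof.

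\textbf{Contribution.} As in \cite{luppi}, we use quadratic Lyapunov functions, a constraint with $R\prec0$, and samples of the nonlinearity. Theorem \ref{thm:main} extends the main theorem of \cite{luppi} to energy-bounded noise while remaining necessary and sufficient. It does not require a common multiplier, a rank condition, regularity, or a sign of $Q$. Theorem \ref{thm:gap} gives, in discrete time and for known nonlinearity channels, the exact worst-case conservatism of the common-multiplier LMI with respect to both linear and arbitrary state feedback. In particular, this LMI can underestimate the tolerable noise by an arbitrarily large factor, already with two states and a scalar nonlinearity.

\textbf{Structure.} Section \ref{sec:frame} sets up the problem. Section \ref{sec:learn} contains the exact condition and its continuous-time counterpart. Section \ref{sec:gap} studies the conservatism of the LMI, with examples. Section \ref{sec:L} dispenses with the knowledge of how the nonlinearity enters the dynamics, and Section \ref{sec:concl} concludes.

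\section{Framework and problem formulation}\label{sec:frame}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. The second smallest eigenvalue of a symmetric matrix $M$, counting multiplicities, is $\lambda_2(M)$. Thus $\lambda_2(M)>0$ if and only if $M$ is positive definite on some hyperplane. Likewise, $\lambda_2(M)\le0$ if and only if $M\preceq0$ on some plane, that is, on some two-dimensional subspace.

Consider the system
\begin{equation}\label{sys}
x^+=Ax+Bu+Lv,\qquad z=Hx,\qquad v=f(t,z),
\end{equation}
with $x\in\R^n$, $u\in\R^m$, $z\in\R^p$, $v\in\R^q$. The matrices $A,B$ and the map $f$ are unknown. The matrix $H$ is known, and so is $L$ until Section \ref{sec:L}. For all $t$ and $x$, the value $v=f(t,Hx)$ satisfies
\begin{equation}\label{qc}
x^\top Qx+2x^\top Sv+v^\top Rv\ge0,
\end{equation}
where $Q=H^\top\hat QH=Q^\top$, $S=H^\top\hat S$ and $R\prec0$ are known. Norm bounds and sector bounds are of this form.

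Let $\Gamma:=-R^{-1}S^\top$. The left-hand side of \eqref{qc} equals
\[
x^\top(Q-SR^{-1}S^\top)x+(v-\Gamma x)^\top R(v-\Gamma x).
\]
Since \eqref{qc} has a solution $v$ for every $x$, we have $Q-SR^{-1}S^\top\succeq0$, whatever the sign of $Q$. This matrix has rank at most $p$, so it equals $C^\top C$ for some $C\in\R^{p\times n}$. We obtain the usual loop transformation: \eqref{qc} is equivalent to
\begin{equation}\label{ball}
v=\Gamma x+(-R)^{-1/2}\nu,\qquad|\nu|\le|Cx|.
\end{equation}

\subsection{Problem formulation}

The columns of $U_0,X_0,F_0,X_1$ are $T$ samples of $u,x,v,x^+$, taken from one or several experiments.

\begin{assume}\label{ass}
The matrices $U_0,X_0,F_0,X_1$ and a matrix $\Theta\succeq0$ are known, and
\[
X_1=AX_0+BU_0+LF_0+D_0
\]
for an unknown $D_0$ with $D_0D_0^\top\preceq\Theta$. \qedp
\end{assume}

Set $W_0:=\col(U_0,X_0)$ and $X_L:=X_1-LF_0$. The systems consistent with the data form the set
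\[
\mathcal C:=\{\Phi=[B\ \ A]:\ (X_L-\Phi W_0)(X_L-\Phi W_0)^\top\preceq\Theta\}.
\]

\begin{definition}\label{def:sol}
Let $P\succ0$. A vector $u$ is a \emph{descent input} at $x\ne0$ if
\begin{equation}\label{dec}
(Ax+Bu+Lv)^\top P(Ax+Bu+Lv)<x^\top Px
\end{equation}
for all $[B\ \ A]\in\mathcal C$ and all $v$ satisfying \eqref{qc}. The pair $(P,K)$ is a \emph{solution} if $Kx$ is a descent input at every $x\neq0$. The matrix $P$ is a \emph{control Lyapunov matrix} if every $x\ne0$ has some descent input. \qedp
\end{definition}

The problem is to characterize the solutions. For $\Theta=0$ and $W_0$ of full row rank, this is the problem of \cite[Theorem 1]{luppi}. A control Lyapunov matrix exists as soon as some state feedback, possibly nonlinear or discontinuous, makes one quadratic function decrease for all consistent systems and all admissible nonlinearities.

\section{Learning control from noisy data}\label{sec:learn}

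We first express \eqref{dec} through the data. Let $\Pi$ be the orthogonal projector onto $\mathcal G:=\im W_0^\top$, and let $\Pi_0$ be the one onto $\mathcal G_0:=\mathcal G\cap\ker X_0$. Define
\[
\bar X:=X_L+L\Gamma X_0,\qquad\bar L:=L(-R)^{-1/2},\qquad E:=\big(\Theta-X_L(I-\Pi)X_L^\top\big)^{1/2}.
\]
The square root exists because $X_L(I-\Pi)=D_0(I-\Pi)$. The next lemma rests on the description of $\mathcal C$ as a matrix ellipsoid \cite{bisoffi,qmi}.

\begin{lemma}\label{lem:data}
Let $P\succ0$, $W=P^{-1}$ and $x=W\eta\ne0$. Then $u$ is a descent input at $x$ if and only if $\col(u,x)=W_0g$ for some $g\in\mathcal G$ such that, for all $\zeta\in\R^n$,
\begin{equation}\label{phi}
\phi(\zeta,\eta,g):=\zeta^\top W\zeta+\eta^\top W\eta+2\zeta^\top\bar Xg-2|\bar L^\top\zeta|\,|CW\eta|-2|E\zeta|\,|g|>0 .
\end{equation}
\end{lemma}

{\it Proof.} Suppose $\col(u,x)\notin\im W_0$. Pick $y$ with $y^\top W_0=0$ and $y^\top\col(u,x)\ne0$. Adding $cy^\top$ to $\Phi\in\mathcal C$, with any $c\in\R^n$, preserves consistency and makes the successor of $x$ arbitrary. Hence \eqref{dec} fails.

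Now let $\col(u,x)=W_0g$ with $g\in\mathcal G$. Since $W_0(I-\Pi)=0$, we have $\Phi\in\mathcal C$ if and only if $(\Phi W_0-X_L\Pi)(\Phi W_0-X_L\Pi)^\top\preceq E^2$. Equivalently, $\Phi W_0=X_L\Pi+E\Upsilon$ with $\Upsilon^\top\Upsilon\preceq I$. Therefore
\begin{equation}\label{succ}
\{\Phi W_0g:\Phi\in\mathcal C\}=\{X_Lg+Ew:|w|\le|g|\},
\end{equation}
where a given $w$ is attained by $\Phi=(X_L+Ewg^\top/|g|^2)W_0^\dagger$. By \eqref{ball}, the possible successors are
\begin{equation}\label{succ2}
x^+=\bar Xg+\bar L\nu+Ew,\qquad|\nu|\le|Cx|,\quad|w|\le|g|.
\end{equation}
Finally, $x^\top Px-(x^+)^\top Px^+=\min_\zeta(\zeta^\top W\zeta+\eta^\top W\eta+2\zeta^\top x^+)$, and the minimum over $\nu,w$ of the expression in parentheses is $\phi$. \qedp

The decision variable ranges over the linear space
\[
\mathcal Y:=\{Y\in\R^{T\times n}:\ \Pi Y=Y,\ \ X_0Y\text{ symmetric}\}.
\]
For $Y\in\mathcal Y$ and $\tau\in\R^2$, we write $W=X_0Y$ and
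\begin{equation}\label{M}
\cM(Y,\tau):=\begin{bmatrix}
W-\tau_1\bar L\bar L^\top-\tau_2E^2&\bar XY&0&0\\
\star&W&WC^\top&Y^\top\\
\star&\star&\tau_1I_p&0\\
\star&\star&\star&\tau_2I_T
\end{bmatrix}.
\end{equation}

\begin{definition}\label{def:cert}
A symmetric pencil $M(\tau)=M_0+\tau_1M_1+\tau_2M_2$ is \emph{certifying} if there is $\tau\in(0,\infty)^2$ for which one of the following holds:
\begin{itemize}
\item[(a)] $M(\tau)\succ0$;
\item[(b)] $\lambda_2(M(\tau))\le0$, and every ray issuing from $\tau$ contains a point $\tau'\in(0,\infty)^2$ with $\lambda_2(M(\tau'))>0$. \qedp
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:main}{\it (Absolute stabilizability from noisy data)}
Consider system \eqref{sys}--\eqref{qc} under Assumption \ref{ass}. A pair $(P,K)$ is a solution if and only if
\[
P=(X_0Y)^{-1},\qquad K=U_0Y(X_0Y)^{-1}
\]
for some $Y\in\mathcal Y$ such that $\cM(Y,\cdot)$ is certifying. The matrices $Y\in\mathcal Y$ with a certifying pencil form a convex cone, and they all satisfy $X_0Y\succ0$. The resulting feedback $u=Kx$ makes the origin globally exponentially stable, uniformly over $\mathcal C$ and over all $f$ satisfying \eqref{qc}.
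\end{theorem}

The proof uses the following lemma, which is established in Section \ref{sec:S}.

\begin{lemma}\label{lem:S}{\it (Lossless $S$-procedure with two constraints)}
Let $\psi_i(\xi)=\xi^\top M_i\xi$, $i=0,1,2$, be quadratic forms on $\R^\ell$, $\ell\ge2$. The pencil $M_0+\tau_1M_1+\tau_2M_2$ is certifying if and only if
\begin{equation}\label{pos}
\xi\ne0,\quad\psi_1(\xi)\le0,\quad\psi_2(\xi)\le0\qquad\Longrightarrow\qquad\psi_0(\xi)>0 .
\end{equation}
\end{lemma}

{\it Proof of Theorem \ref{thm:main}.} For $\xi=\col(\zeta,\eta,a,b)$ we have $\xi^\top\cM(Y,\tau)\xi=\psi_0+\tau_1\psi_1+\tau_2\psi_2$, where
\begin{equation}\label{forms}
\begin{aligned}
\psi_0&=\zeta^\top W\zeta+\eta^\top W\eta+2(\bar X^\top\zeta+b)^\top Y\eta+2a^\top CW\eta,\\
\psi_1&=|a|^2-|\bar L^\top\zeta|^2,\qquad\psi_2=|b|^2-|E\zeta|^2.
\end{aligned}
\end{equation}
Under the constraints $\psi_1,\psi_2\le0$, the minimum of $\psi_0$ over $(a,b)$ is $\phi(\zeta,\eta,Y\eta)$, and $(\zeta,\eta)=0$ forces $\xi=0$. By Lemma \ref{lem:S}, $\cM(Y,\cdot)$ is thus certifying if and only if
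\begin{equation}\label{phipos}
\phi(\zeta,\eta,Y\eta)>0\quad\text{for all }(\zeta,\eta)\ne0.
\end{equation}

If \eqref{phipos} holds, taking $\eta=0$ gives $W\succ0$. With $K=U_0YW^{-1}$ and $x=W\eta$ we have $\col(Kx,x)=W_0Y\eta$, so $(W^{-1},K)$ is a solution by Lemma \ref{lem:data}.

Conversely, let $(P,K)$ be a solution. Lemma \ref{lem:data} gives $\col(K,I)=W_0G$ for a matrix $G=\Pi G$. Set $Y=GP^{-1}$, so that $X_0Y=P^{-1}$ and $K=U_0YP$. As $W_0$ is injective on $\mathcal G$, the vector $g$ of the lemma is $Y\eta$, and \eqref{phipos} follows.

Convexity holds because $\psi_0$ is linear in $Y$, while $\psi_1,\psi_2$ do not depend on $Y$. Finally, with $g=Gx$, the triples $(x,\nu,w)$ in \eqref{succ2} with $x^\top Px=1$ form a compact set. By homogeneity, $x^\top Px$ contracts at each step by a uniform factor smaller than one. \qedp

\subsection{The $S$-procedure with two constraints}\label{sec:S}

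We need two auxiliary facts. The first is the standard rank reduction argument \cite{pataki}.

\begin{lemma}\label{lem:rank}
Let $M_0,\dots,M_{k-1}$ be symmetric and let $\mathcal E_1,\mathcal E_2$ be subspaces, not both zero. Suppose that no matrix $M_0+\sum_{i\ge1}\tau_iM_i$ with all $\tau_i>0$ is positive definite on both subspaces. Then there are $Z_j\succeq0$, $j=1,2$, with $\im Z_j\subseteq\mathcal E_j$ and ranks $r_j$, such that
\[
1\le\sum_j\frac{r_j(r_j+1)}2\le k,\qquad\tr M_i(Z_1+Z_2)\le0\quad\text{for all }i.
\]
\end{lemma}

{\it Proof.} By continuity, no convex combination of the $M_i$ is positive definite on both subspaces. Consider the compact convex set of pairs $Z_j\succeq0$ with $\im Z_j\subseteq\mathcal E_j$ and $\tr(Z_1+Z_2)=1$. By the minimax theorem, it contains a pair for which all the numbers $\tr M_i(Z_1+Z_2)$ are nonpositive. Among the pairs that give the same numbers for $i\ge1$, take an extreme point minimizing the number for $i=0$. Only $k$ linear equations are imposed. If $\sum_jr_j(r_j+1)/2>k$, some nonzero symmetric perturbation supported on the ranges of $Z_1,Z_2$ preserves them all, which contradicts extremality. \qedp

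The case $k=2$, $\mathcal E_2=\{0\}$ is Yuan's lemma \cite{yuan}: either $M_0+\tau M_1\succ0$ on $\mathcal E_1$ for some $\tau>0$, or both forms are nonpositive at a nonzero vector of $\mathcal E_1$. The second fact is its analogue for planes.

\begin{lemma}\label{lem:plane}
Let $N_0,N_1$ be symmetric of size $\ell\ge2$, and $N_s=(1-s)N_0+sN_1$. If $\lambda_2(N_s)\le0$ for all $s\in[0,1]$, there is a plane on which $N_0\preceq0$ and $N_1\preceq0$.
\end{lemma}

{\it Proof.} Adding the same nonnegative multiple of $I$ to $N_0$ and $N_1$, we may assume that $\max_s\lambda_2(N_s)=0$. Let the maximum be attained at $s_0$, and set $D=N_1-N_0$.

We first find a nonzero $\xi\in\ker N_{s_0}$ at which both forms are nonpositive. On this kernel, $\xi^\top N_s\xi=(s-s_0)\xi^\top D\xi$, so any $\xi\ne0$ with $\xi^\top D\xi=0$ will do. If there is none, $D$ is definite on the kernel, and by symmetry we may take it positive. For small $\epsilon>0$, $N_{s_0}+\epsilon D$ is then positive definite on the nonnegative spectral subspace of $N_{s_0}$, whose dimension is at least $\ell-1$. Hence $s_0=1$, and any nonzero vector of the kernel will do.

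Let $y=D\xi$, so that $N_s\xi=(s-s_0)y$. Let $\mathcal U$ be a subspace of $y^\perp$ of largest dimension not containing $\xi$. Suppose that $N_s\succ0$ on $\mathcal U$ for some $s\in[0,1]$. By continuity we may take $s\ne s_0$. There are two cases.
\begin{itemize}
\item If $y=0$ or $y^\top\xi\ne0$, then $\mathcal U$ is a hyperplane, contrary to $\lambda_2(N_s)\le0$.
\item Otherwise $\dim\mathcal U=\ell-2$. Take $\xi'$ that is $N_s$-orthogonal to $\mathcal U$ and has $y^\top\xi'\ne0$. Adding a multiple of $\xi$ to $\xi'$ preserves these properties and can make $\xi'^\top N_s\xi'>0$. Then $N_s\succ0$ on the hyperplane $\mathcal U+\R\xi'$, again a contradiction.
\end{itemize}
Thus $\mathcal U\neq\{0\}$, and Yuan's lemma gives a nonzero $\xi''\in\mathcal U$ at which both forms are nonpositive. The vectors $\xi,\xi''$ are independent and orthogonal for both forms, so they span the required plane. \qedp

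{\it Proof of Lemma \ref{lem:S}.} \emph{A certifying pencil satisfies \eqref{pos}.} This is clear in case (a). In case (b), suppose that all $\psi_i(\xi)\le0$ for some $\xi\neq0$. Let $\mathcal V$ be a plane on which $M(\tau)\preceq0$. There is $\xi'\in\mathcal V$, independent of $\xi$, with $\xi^\top M(\tau)\xi'=0$. Indeed, this equation has a nonzero solution in $\mathcal V$. If that solution is parallel to $\xi$, then $\xi\in\mathcal V$ and $\xi^\top M(\tau)\xi=0$, and by semidefiniteness every vector of $\mathcal V$ is a solution.

Choose $d\in\R^2\setminus\{0\}$ such that $M_d=d_1M_1+d_2M_2$ satisfies $\xi^\top M_d\xi'=0$, and choose its sign so that $\xi'^\top M_d\xi'\le0$. Let $\tau'=\tau+sd\in(0,\infty)^2$ with $s\ge0$. In the basis $\xi,\xi'$, the restriction of $M(\tau')$ to their span is diagonal with nonpositive entries. Hence $\lambda_2(M(\tau'))\le0$ for all such $\tau'$, contrary to (b).

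\emph{If \eqref{pos} holds and (a) fails for every $\tau$, then (b) holds.} Write $\psi=(\psi_0,\psi_1,\psi_2)$ and $\mathcal O=(-\infty,0]^3$. By \eqref{pos}, $\psi(\xi)\notin\mathcal O$ for $\xi\ne0$. Lemma \ref{lem:rank} with $\mathcal E_1=\R^\ell$, $\mathcal E_2=\{0\}$ therefore gives independent vectors $\xi_1,\xi_2$ such that $c:=(\psi(\xi_1)+\psi(\xi_2))/2\in\mathcal O$. Let $\mathcal V$ be their span. The curve
\[
\psi(\xi_1\cos\theta+\xi_2\sin\theta)=c+c'\cos2\theta+c''\sin2\theta
\]
avoids $\mathcal O$, and in particular avoids $c$. So $c',c''$ are independent, and the curve is an ellipse in an affine plane $\mathcal P$. The convex set $\mathcal P\cap\mathcal O$ contains the center and misses the ellipse, hence lies inside it. Being bounded, it forces ${\rm span}(c',c'')\cap\mathcal O=\{0\}$. Consequently $\mathcal P$ has a normal $\alpha=(1,\tau_1,\tau_2)$ with positive entries. As $\alpha^\top c\le0$, we get $M(\tau)\preceq0$ on $\mathcal V$, and $\lambda_2(M(\tau))\le0$.

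Suppose that the ray from this $\tau$ in some direction $d$ violates (b). Let $\beta=(1,\tau')$ if the ray leaves the open quadrant at $\tau'$, and $\beta=(0,d)$ if it never does. Then $\beta\ge0$, $\beta\ne0$, and $\beta_j=0$ for some $j$. By continuity, Lemma \ref{lem:plane} applies to $N_0=M(\tau)$ and $N_1=\sum_i\beta_iM_i$. It gives a plane $\mathcal V'$ on which $\alpha^\top\psi\le0$ and $\beta^\top\psi\le0$.

Let $\pi:\R^3\to\R^2$ delete coordinate $j$. If $\alpha^\top y\le0$ and $\pi y=0$, then $y\in\mathcal O$. So, for every plane on which $M(\tau)\preceq0$, the image of its unit circle under $\pi\psi$ avoids the origin. The absolute value of its winding number is a locally constant function of the plane.
\begin{itemize}
\item For $\mathcal V$ it equals two. Indeed, $\pi$ is bijective on $\mathcal P$, and the point of $\mathcal P$ mapped to the origin is in $\mathcal O$, hence inside the ellipse, which is traversed twice.
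\item For $\mathcal V'$ it equals zero, since the image lies in the half-plane $\{y:(\pi\beta)^\top y\le0\}$.
\end{itemize}
However, the planes on which $M(\tau)\preceq0$ form a connected set. To see this, split $\xi=\xi_-+\xi_+$ along the nonpositive and positive spectral subspaces of $M(\tau)$. The maps $\xi\mapsto\xi_-+s\xi_+$, $s\in[0,1]$, are injective on each such plane and preserve nonpositivity. They deform it into a plane of the nonpositive spectral subspace, and the planes of a fixed space form a connected set. This contradiction proves (b). \qedp

\subsection{Discussion}\label{sec:disc}

\subsubsection{The common multiplier}
Let $W\succ0$, $P=W^{-1}$ and $G=YP$. Minimize $\xi^\top\cM(Y,\tau)\xi$ over $\eta$. Then (a) says that the transpose of the map $(x,\nu,w)\mapsto(x^+,Cx,Gx)$, where $x^+=\bar XGx+\bar L\nu+Ew$, is a strict contraction for the weight $\diag(W,\tau_1I,\tau_2I)$. By duality this is equivalent to
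\[
(x^+)^\top Px^+-x^\top Px+\tau_1^{-1}(|Cx|^2-|\nu|^2)+\tau_2^{-1}(|Gx|^2-|w|^2)<0
\]
for all $(x,\nu,w)\ne0$. By Yuan's lemma and \eqref{succ}, such a $\tau_2$ exists exactly when the $S$-procedure for \eqref{qc} succeeds with the same multiplier $\tau_1^{-1}$ for every system in $\mathcal C$. Hence (a) is the common-multiplier requirement, and (b) supplies all the solutions that it misses.

\subsubsection{Cases in which LMIs are exact}
In two cases one of the constraints can be eliminated.

\begin{corollary}\label{cor:lmi}
Let Assumption \ref{ass} hold and let $Y\in\mathcal Y$.
\begin{enumerate}
\item If $\Theta=0$, then $\cM(Y,\cdot)$ is certifying if and only if, for some $\tau_1>0$,
\[
\begin{bmatrix}W-\tau_1\bar L\bar L^\top&\bar XY&0\\\star&W&WC^\top\\\star&\star&\tau_1I\end{bmatrix}\succ0.
\]
\item If $p=q=1$, then $\cM(Y,\cdot)$ is certifying if and only if there are $\tau_+,\tau_->0$ such that, for both signs,
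\[
\begin{bmatrix}W-\tau_\pm E^2&\bar XY\pm\bar LCW&0\\\star&W&Y^\top\\\star&\star&\tau_\pm I\end{bmatrix}\succ0.
\]
\end{enumerate}
\end{corollary}

{\it Proof.} 1) Here $E=0$, so $\psi_2\le0$ means $b=0$. Apply Yuan's lemma to $\psi_0,\psi_1$ on this subspace.

2) Here $-|\bar L^\top\zeta||CW\eta|=\min_\pm(\pm\zeta^\top\bar LCW\eta)$. So \eqref{phipos} splits into two implications in $(\zeta,\eta,b)$, each with the single constraint $\psi_2\le0$. Apply Yuan's lemma to each. \qedp

Item 1) covers the setting of \cite[Theorem 1]{luppi}, with necessity also for $Q\preceq0$, for indefinite $Q$, and for rank-deficient data.

\subsubsection{Computation in the general case}
Condition (b) is not an LMI, but it involves a fixed number of scalar variables. Define
\[
\mu(Y):=\min\{\psi_0(\xi):|\xi|=1,\ \psi_1(\xi)\le0,\ \psi_2(\xi)\le0\},\qquad\mu^*:=\max_{Y\in\mathcal Y,\ \|Y\|\le1}\mu(Y).
\]
By Theorem \ref{thm:main}, a solution exists if and only if $\mu^*>0$.

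\begin{corollary}
Let the data and $L,S,R,C,\Theta$ be rational, and let $k\in\mathbb N$. In time polynomial in $k$ and in the input size, one can either compute a solution or certify that $\mu^*\le2^{-k}$.
\end{corollary}

{\it Proof.} By Lemma \ref{lem:S}, $\mu(Y)>r$ if and only if $\cM(Y,\cdot)-rI$ is certifying. The inertia of a symmetric matrix is determined, through Descartes' rule, by the signs of the coefficients of its characteristic polynomial. For rational $Y,r$, Definition \ref{def:cert} is therefore a first-order sentence in five real variables: $\tau$, a direction, and a position along the ray. Its polynomials are computable in polynomial time by interpolation. Sentences with a fixed number of variables are decidable in polynomial time \cite{renegar}, so bisection evaluates $\mu$ to any number of digits in polynomial time.

The function $\mu$ is concave and Lipschitz, with a constant of polynomial bit size. The ellipsoid method optimizes such a function over a ball, to any number of digits, in polynomial time from an evaluation oracle \cite[Theorem 4.3.13]{gls}. It returns a rational $Y\in\mathcal Y$ with $\mu(Y)\ge\mu^*-2^{-k}$. It remains to test whether $\mu(Y)>0$. \qedp

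That systems of a fixed number of quadratic forms are tractable goes back to Barvinok \cite{barvinok}.

\subsection{Continuous-time systems}

Replace $x^+$ by $\dot x$ in \eqref{sys}, let $X_1$ collect samples of $\dot x$, and replace \eqref{dec} by $x^\top P(Ax+Bu+Lv)<0$. In this setting we can also characterize arbitrary state feedback exactly. For $\xi=\col(\eta,a,b)$, define
\[
\cM_c(Y,\tau):=\begin{bmatrix}-\bar XY-Y^\top\bar X^\top-\tau_1\bar L\bar L^\top-\tau_2E^2&-WC^\top&-Y^\top\\\star&\tau_1I_p&0\\\star&\star&\tau_2I_T\end{bmatrix}
\]
and $\mathcal E_c:=\{\xi:\Pi_0(\bar X^\top\eta+b)=0\}$.

\begin{theorem}\label{thm:ct}{\it (Continuous-time systems)}
Let Assumption \ref{ass} hold and let $P\succ0$.
\begin{enumerate}
\item $(P,K)$ is a solution if and only if there is $Y\in\mathcal Y$ with $X_0Y=P^{-1}$ and $K=U_0YP$ such that $\cM_c(Y,\cdot)$ is certifying.
\item $P$ is a control Lyapunov matrix if and only if there is $Y\in\mathcal Y$ with $X_0Y=P^{-1}$ such that $\cM_c(Y,\cdot)$, restricted as a quadratic form to $\mathcal E_c$, is certifying.
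\end{enumerate}
\end{theorem}

{\it Proof.} The argument of Lemma \ref{lem:data} shows that $u$ is a descent input at $x=W\eta$ if and only if $\col(u,x)=W_0g$ with $g\in\mathcal G$ and
\begin{equation}\label{ct}
\min\big\{-2(\bar X^\top\eta+b)^\top g-2a^\top CW\eta:\ |a|\le|\bar L^\top\eta|,\ |b|\le|E\eta|\big\}>0.
\end{equation}
1) As in Theorem \ref{thm:main}, linear feedback corresponds to $g=Y\eta$. Then \eqref{ct} for all $\eta\ne0$ is \eqref{pos} for the pencil $\cM_c$, and Lemma \ref{lem:S} applies.

2) If $P$ is a control Lyapunov matrix, then $X_0\mathcal G=\R^n$, so there is $Y\in\mathcal Y$ with $X_0Y=W$. For any such $Y$, the available vectors $g$ form the set $Y\eta+\mathcal G_0$. Take the supremum of the left-hand side of \eqref{ct} over this set. Since $(a,b)$ ranges over a compact convex set, the minimax theorem allows us to exchange supremum and minimum. The inner supremum equals the value at $g=Y\eta$ if $\xi\in\mathcal E_c$, and is $+\infty$ otherwise. Hence descent inputs exist at all $x\ne0$ if and only if \eqref{pos} holds on $\mathcal E_c$. Lemma \ref{lem:S} applies because $\dim\mathcal E_c\ge n+p\ge2$. \qedp

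\section{The conservatism of a single LMI}\label{sec:gap}

We return to discrete time and ask what is lost by using only (a). For $\rho\in[0,1]^2$, let $\cM_\rho$ be the matrix \eqref{M} with $\bar L$ replaced by $\rho_1\bar L$ and $E$ by $\rho_2E$. Consider the LMI
\begin{equation}\label{lmirho}
\cM_\rho(Y,\tau)\succ0,\qquad Y\in\mathcal Y,\quad\tau\in(0,\infty)^2.
\end{equation}
This is condition (a) after the radius of the ball \eqref{ball} is multiplied by $\rho_1$, and $\mathcal C$ is shrunk by $\rho_2$ about the least-squares estimate.

\begin{theorem}\label{thm:gap}{\it (Sharp converse to the LMI condition)}
Consider system \eqref{sys}--\eqref{qc} under Assumption \ref{ass}, and let $\rho\in[0,1]^2$.
\begin{enumerate}
\item (Linear feedback) If a solution $(P,K)$ exists and $\rho_1^2+\rho_2^2\le1$, then \eqref{lmirho} is feasible.
\item (Arbitrary state feedback) If a control Lyapunov matrix exists and
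\[
\rho_1\le\frac{1-\rho_2^2}{1+\rho_2^2},
\]
then \eqref{lmirho} is feasible.
\end{enumerate}
Each statement becomes false at every $\rho\in[0,1]^2$ outside its region, already for $n=2$, $m=p=q=1$ and invertible $W_0$.
\end{theorem}

For $\rho_1=\rho_2$ the two thresholds are $1/\sqrt2$ and the real root $0.543\ldots$ of $s^3+s^2+s=1$. The proof turns a rank-two obstruction to \eqref{lmirho} into a violation of \eqref{phi} by choosing a suitable basis of $\R^2$. For $\theta\in\R$, set
\[
r_1=\col(\cos\theta,\sin\theta),\qquad r_2=\col(-\sin\theta,\cos\theta),\qquad\omega=\col(\cos2\theta,\sin2\theta).
\]

\begin{lemma}\label{lem:rot}
Let $F,G$ be real matrices with two columns and let $\varrho\in[0,1]$.
\begin{enumerate}
\item There is a unit vector $\hat\omega$ such that $\sum_j|Fr_j||Gr_j|\ge\varrho\|F\|\|G\|$ whenever $|\hat\omega^\top\omega|\ge\varrho$.
\item If $\|G\|\le\varrho\|F\|$, there is a unit vector $\hat\omega$ such that $|Gr_j|\le|Fr_j|$, $j=1,2$, whenever $|\hat\omega^\top\omega|\ge2\varrho/(1+\varrho^2)$.
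\item For unit vectors $\hat\omega_1,\hat\omega_2$ and numbers $c_1,c_2\ge0$ with $c_1^2+c_2^2\le1$, there is $\theta$ with $|\hat\omega_i^\top\omega|\ge c_i$, $i=1,2$.
\end{enumerate}
\end{lemma}

{\it Proof.} Items 1) and 2) are trivial if $F$ or $G$ is zero. Otherwise there are $s,t$ in the unit disc such that
\[
|Fr_{1,2}|^2=\tfrac12\|F\|^2(1\pm s^\top\omega),\qquad|Gr_{1,2}|^2=\tfrac12\|G\|^2(1\pm t^\top\omega).
\]
1) By the half-angle formulas, the sum equals $\|F\|\|G\|\cos(\delta/2)$, where $\delta=|\arccos s^\top\omega-\arccos t^\top\omega|$. Take a chord of the unit circle through $s$ and $t$, and let $\hat\omega$ be normal to it. Replacing $s,t$ by the endpoints $s',t'$ of the chord does not decrease $\delta$. The reflection in the line $\R\hat\omega$ exchanges $s'$ and $t'$, and maps $\omega$ to some $\omega'$. The triangle inequality for angles gives
\[
\delta\le|\angle(s',\omega)-\angle(s',\omega')|\le\angle(\omega,\omega')=2\arccos|\hat\omega^\top\omega|.
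\]
2) With $\beta=\|G\|/\|F\|\le\varrho$, the two inequalities amount to $|(s-\beta^2t)^\top\omega|\le1-\beta^2$. Take $\hat\omega\perp s-\beta^2t$. Then
\[
|(s-\beta^2t)^\top\omega|\le(1+\beta^2)\sqrt{1-(\hat\omega^\top\omega)^2}\le(1+\beta^2)\frac{1-\varrho^2}{1+\varrho^2}\le1-\beta^2.
\]
3) The angle between the lines $\R\hat\omega_1$ and $\R\hat\omega_2$ is at most $\pi/2$, and $\pi/2\le\arccos c_1+\arccos c_2$. A suitable $\omega$ therefore lies between the two lines. \qedp

{\it Proof of Theorem \ref{thm:gap}.} Suppose that \eqref{lmirho} is infeasible. In each case we use a matrix $Y\in\mathcal Y$ with $X_0Y=W=P^{-1}$, and we obtain vectors $\xi_1,\xi_2$, not both zero, such that
\begin{equation}\label{obs}
\psi_0(\xi_1)+\psi_0(\xi_2)\le0,\qquad\|\mathbf a\|\le\rho_1\|\bar L^\top\boldsymbol\zeta\|,\qquad\|\mathbf b\|\le\rho_2\|E\boldsymbol\zeta\|.
\end{equation}
Here $\Xi=[\xi_1\ \ \xi_2]=\col(\boldsymbol\zeta,\boldsymbol\eta,\mathbf a,\mathbf b)$. Note that \eqref{obs} forces $(\boldsymbol\zeta,\boldsymbol\eta)\ne0$. We write $\Xi r_j=\col(\zeta_j,\eta_j,a_j,b_j)$. For every $\theta$ we have $\sum_j\psi_0(\Xi r_j)=\psi_0(\xi_1)+\psi_0(\xi_2)\le0$.

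1) Let $Y$ correspond to the solution, as in Theorem \ref{thm:main}. Lemma \ref{lem:rank}, applied to the pencil $\cM_\rho(Y,\cdot)$ on the whole space, gives \eqref{obs}. By items 1) and 3) of Lemma \ref{lem:rot} and the Cauchy--Schwarz inequality, there is $\theta$ such that
\begin{align}
\sum_j|\bar L^\top\zeta_j||CW\eta_j|&\ge\rho_1\|\bar L^\top\boldsymbol\zeta\|\|CW\boldsymbol\eta\|\ge-\sum_ja_j^\top CW\eta_j,\label{r1}\\
\sum_j|E\zeta_j||Y\eta_j|&\ge\rho_2\|E\boldsymbol\zeta\|\|Y\boldsymbol\eta\|\ge-\sum_jb_j^\top Y\eta_j.\nonumber
\end{align}
Thus $\sum_j\phi(\zeta_j,\eta_j,Y\eta_j)\le\sum_j\psi_0(\Xi r_j)\le0$, contrary to \eqref{phipos}.

2) Let $P$ be a control Lyapunov matrix. Call $g\in\mathcal G$ \emph{good} for $\eta\ne0$ if $X_0g=W\eta$ and \eqref{phi} holds for all $\zeta$. For $\eta=0$, only $g=0$ is called good. By Lemma \ref{lem:data}, good vectors exist for every $\eta$. If $g$ is good for $\eta$, then $cg$ is good for $c\eta$, for all real $c$. Since $X_0\mathcal G=\R^n$, we can fix $Y\in\mathcal Y$ with $X_0Y=W$.

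For every $Z\in\R^{T\times n}$ the matrix $Y+\Pi_0Z$ belongs to $\mathcal Y$, and
\[
\xi^\top\cM_\rho(Y+\Pi_0Z,\tau)\xi=\xi^\top\cM_\rho(Y,\tau)\xi+2(\bar X^\top\zeta+b)^\top\Pi_0Z\eta.
\]
The projection lemma \cite{gahinet} states that $M+U^\top ZV+V^\top Z^\top U\succ0$ for some $Z$ if and only if $M\succ0$ on $\ker U$ and on $\ker V$. Hence no $\tau\in(0,\infty)^2$ makes $\cM_\rho(Y,\tau)$ positive definite on both
\[
\mathcal E_1=\{\xi:\Pi_0(\bar X^\top\zeta+b)=0\}\qquad\text{and}\qquad\mathcal E_2=\{\xi:\eta=0\}.
\]
The two ranks in Lemma \ref{lem:rank} sum to at most two. So \eqref{obs} holds in one of two situations:
\begin{itemize}
\item[(i)] $\xi_1,\xi_2\in\mathcal E_1$;
\item[(ii)] $\xi_1\in\mathcal E_1\cup\mathcal E_2$ and $\xi_2\in\mathcal E_2$.
\end{itemize}

The hypothesis on $\rho$ is equivalent to $\rho_1^2+(2\rho_2/(1+\rho_2^2))^2\le1$. By the three items of Lemma \ref{lem:rot}, there is $\theta$ for which \eqref{r1} holds and $|b_j|\le|E\zeta_j|$, $j=1,2$. We claim that there are $g_j$, good for $\eta_j$, such that
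\begin{equation}\label{cancel}
\sum_j(\bar X^\top\zeta_j+b_j)^\top(g_j-Y\eta_j)=0.
\end{equation}
In situation (i) any good vectors will do, because $g_j-Y\eta_j\in\mathcal G_0$. In situation (ii), write $\xi_1=\col(\zeta,\eta,a,b)$ and let $c_j$ be the first entry of $r_j$. Then $\eta_j=c_j\eta$ and $\sum_jc_j\Xi r_j=\xi_1$. Take $g$ good for $\eta$, and $g_j=c_jg$. The sum in \eqref{cancel} becomes $(\bar X^\top\zeta+b)^\top(g-Y\eta)$. It vanishes because either $\xi_1\in\mathcal E_1$, or $\eta=0$ and $g=0$.

Using $-|E\zeta_j||g_j|\le b_j^\top g_j$, \eqref{r1} and \eqref{cancel}, we reach the contradiction
\[
0<\sum_j\phi(\zeta_j,\eta_j,g_j)\le\sum_j\psi_0(\Xi r_j)\le0.
\]
Sharpness is proved in Examples \ref{ex1} and \ref{ex2} below. \qedp

Both examples use the following observation. Suppose that there are complex vectors $\zeta\ne0$, $a$, $b$ and a number $\lambda\in\mathbb C$ with
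\begin{equation}\label{pbh}
|a|\le\rho_1|\bar L^\top\zeta|,\quad|b|\le\rho_2|E\zeta|,\quad\zeta^*\bar X+a^*CX_0+b^*=\lambda\zeta^*X_0,\quad|\lambda|\ge1.
\end{equation}
Then \eqref{lmirho} is infeasible. Indeed, feasibility implies $W\succ0$, whereas $\xi=\col(\zeta,-\bar\lambda\zeta,a,b)$ gives $\xi^*\cM_\rho\xi\le(1-|\lambda|^2)\zeta^*W\zeta\le0$.

In the examples the constraint is $|v|\le|z|$, so $\Gamma=0$, $C=H$ and $\bar L=L$. The data are three one-step experiments with $F_0=0$, $D_0=0$ and $W_0$ invertible. Hence $\bar X=AX_0+BU_0$ and $E=\Theta^{1/2}$. We write $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, and $e_1,e_2$ for the standard basis of $\R^2$.

\begin{example}\label{ex1}{\it (Sharpness for linear feedback)}
For $\alpha\in(0,1)$ and $k_1,k_2,\epsilon>0$, take
\[
A=\alpha J,\quad B=0,\quad H=[1\ \ 1],\quad L=\tfrac{k_1}2H^\top,\quad\Theta=k_2^2e_1e_1^\top,\quad W_0=\diag(1,1,\epsilon^{-1}).
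\]
Let $u=0$ and $x=\col(\cos\vartheta,\sin\vartheta)$. By \eqref{succ2}, every successor has the form $\alpha Jx+Lv+k_2e_1w$ with $|v|\le|x_1+x_2|$ and $|w|\le|x_1|+\epsilon$. Moreover,
\[
2|(Jx)^\top(Lv+k_2e_1w)|\le k_1|\cos2\vartheta|+k_2|\sin2\vartheta|+2k_2\epsilon.
\]
So $(P,K)=(I,0)$ is a solution provided that
\begin{equation}\label{e1}
\alpha^2+\sqrt{k_1^2+k_2^2}+2k_2\epsilon+(k_1+k_2+k_2\epsilon)^2<1.
\end{equation}

Next let $\Omega=\rho_1LH+\rho_2k_2e_1e_1^\top$, $a=-i\rho_1L^\top\zeta$ and $b=-i\rho_2k_2\col(0,e_1^\top\zeta,0)$. The two norm bounds in \eqref{pbh} hold, and
\[
\zeta^*\bar X+a^*CX_0+b^*=i\zeta^*(\Omega-i\alpha J)X_0.
\]
The matrix $\Omega-i\alpha J$ is Hermitian. Testing it on $\col(1,\pm i)$ shows that its largest eigenvalue is at least $\alpha+\tr\Omega/2$. Taking for $\zeta$ a corresponding eigenvector, we find that \eqref{lmirho} is infeasible if
\begin{equation}\label{e2}
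\alpha+(\rho_1k_1+\rho_2k_2)/2\ge1.
\end{equation}

If $|\rho|>1$, choose $c\in(1/|\rho|,1)$ and set $(k_1,k_2)=hc\rho/|\rho|$, $\alpha=1-h/2$, $\epsilon=h$. Then \eqref{e2} holds. The left-hand side of \eqref{e1} is $1-(1-c)h+O(h^2)$, so \eqref{e1} holds for small $h>0$. This proves that item 1) of Theorem \ref{thm:gap} is sharp.

A concrete instance is $\alpha=0.95$, $k_1=k_2=0.05$, $\epsilon=0.1$. The left-hand side of \eqref{e1} is below $0.995$, and \eqref{e2} holds with $\rho=(1,1)$. Thus (a) fails for every $Y$, while (b) and the two LMIs of Corollary \ref{cor:lmi} can be satisfied. \qedp
\end{example}

\begin{example}\label{ex2}{\it (Sharpness for arbitrary feedback)}
Let $\rho_1>(1-\rho_2^2)/(1+\rho_2^2)$, which forces $\rho_2>0$. Choose $\beta\in(0,\rho_2)$ and $\epsilon>0$ such that
\[
\gamma:=\tfrac12\big(\rho_1(1+\beta^2)-(1-\beta^2)\big)-\epsilon>0.
\]
With $\Omega=\diag(-1,\beta^2)-\epsilon I$, $l=\col(1,\beta)$ and $h>0$, take
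\begin{gather*}
A=J(I+h\Omega),\qquad B=h\beta Je_2,\qquad L=hJl,\qquad H=[1\ \ {-\beta}],\\
\Theta=h^2Je_1e_1^\top J^\top,\qquad W_0=\diag(1,h^{-1},h^{-1}).
\end{gather*}
By \eqref{succ2}, every successor has the form
\[
x^+=J\big(x+h(\Omega x+lv+\beta e_2u+e_1w)\big),\qquad|v|\le|Hx|,\quad|w|\le|u|+h|x|.
\]
Let $\Delta=x_1^2-\beta^2x_2^2=(l^\top x)(Hx)$, and apply the feedback
\[
u=\begin{cases}0,&\Delta\ge0,\\-2\,{\rm sign}(x_2)(|x_1|+\beta|x_2|),&\Delta<0.\end{cases}
\]
It satisfies $|u|\le4|x|$ and
\[
x^\top\Omega x+|l^\top x||Hx|+\beta x_2u+|x_1||u|=-\Delta-\epsilon|x|^2+|\Delta|+2\min(\Delta,0)=-\epsilon|x|^2.
\]
Hence $|x^+|^2\le(1-2\epsilon h+O(h^2))|x|^2$, uniformly in $x$. So $P=I$ is a control Lyapunov matrix for small $h$.

Now let $\zeta_0=\col(1,i)/\sqrt2$. It is a right and left eigenvector of $J$ for the simple eigenvalue $-i$. Choose $\delta\in\mathbb C$ with $|\delta|=1$ and $\delta\zeta_0^*lH\zeta_0=(1+\beta^2)/2$. Then $\zeta_0^*(\Omega+\rho_1\delta lH)\zeta_0=\gamma$. By first-order perturbation of a simple eigenvalue, $A+\rho_1\delta LH$ has an eigenvalue $\lambda=-i(1+\gamma h)+O(h^2)$, with a left eigenvector $\zeta$ that tends to $\zeta_0$ as $h\to0$.

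Set $a=\rho_1\bar\delta L^\top\zeta$ and $b=-\col(B^\top\zeta,0,0)$. Since $b^*=-\zeta^*BU_0$, the equality in \eqref{pbh} holds, and so does the bound on $a$. Moreover, $|b|/|E\zeta|\to\beta<\rho_2$, and $|\lambda|>1$ for small $h$. Thus \eqref{lmirho} is infeasible, and item 2) of Theorem \ref{thm:gap} is sharp. \qedp
\end{example}

\begin{rem}{\it (Noise tolerance)}
In Example \ref{ex1}, take $\rho_1=1$ and any $\rho_2\in(0,1]$. The problem has a solution for the noise bound $\Theta$, but the common-multiplier LMI is infeasible even for the bound $\rho_2^2\Theta$. The ratio between the noise levels tolerated by Theorem \ref{thm:main} and by that LMI is therefore unbounded. \qedp
\end{rem}

\begin{rem}{\it (When nonlinear feedback helps)}
If $\Theta=0$, item 2) of Theorem \ref{thm:gap} with $\rho=(1,0)$ shows that a linear gain exists whenever a control Lyapunov matrix does, in agreement with \cite{rotea}. The same holds if $L=0$, with $\rho=(0,1)$. It fails when noise and nonlinearity are both present. For $\rho=(0.7,0.7)$, the data of Example \ref{ex2} admit a control Lyapunov matrix, but by item 1) they admit no solution $(P,K)$. \qedp
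\end{rem}

\section{Relaxing the prior knowledge of $L$}\label{sec:L}

Suppose that $L$ is unknown, and let $\Psi_0:=\col(U_0,X_0,F_0)$. Definition \ref{def:sol} now ranges over all $\Phi=[B\ \ A\ \ L]$ with $(X_1-\Phi\Psi_0)(X_1-\Phi\Psi_0)^\top\preceq\Theta$. In this section, $\Pi$, $E$ and $\mathcal Y$ are defined with $\Psi_0,X_1$ in place of $W_0,X_L$. We assume $C\ne0$. This only excludes the case in which \eqref{qc} forces $v=\Gamma x$.

\begin{theorem}\label{thm:L}{\it (Unknown $L$)}
Let Assumption \ref{ass} hold and let $C\ne0$. A pair $(P,K)$ is a solution if and only if there are $Y\in\mathcal Y$ and $G_2=\Pi G_2\in\R^{T\times q}$ such that
\[
P=(X_0Y)^{-1},\quad K=U_0YP,\quad F_0Y=\Gamma X_0Y,\quad\Psi_0G_2=\col(0,0,(-R)^{-1/2}),
\]
and the pencil of the following forms, with $W=X_0Y$, is certifying:
\begin{align*}
\psi_0&=\zeta^\top W\zeta+\eta^\top W\eta+2(X_1^\top\zeta+b)^\top Y\eta+2a^\top CW\eta,\\
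\psi_1&=|a|^2-|G_2^\top(X_1^\top\zeta+b)|^2,\qquad\psi_2=|b|^2-|E\zeta|^2.
\end{align*}
The matrix $G_2$ is determined by the data, and the condition is convex in $Y$.
\end{theorem}

{\it Proof.} As in Lemma \ref{lem:data}, a solution must have $\col(Kx,x,v)\in\im\Psi_0$ for all $x\ne0$ and all $v$ satisfying \eqref{ball}. Since $C\ne0$, these pairs $(x,v)$ span $\R^{n+q}$. The inclusion is thus equivalent to the existence of $Y,G_2$ satisfying the stated equalities. They are unique, because $\Psi_0$ is injective on $\im\Pi$.

For $x=W\eta$ we then have $\col(Kx,x,v)=\Psi_0g$ with $g=Y\eta+G_2\nu$. By \eqref{succ}, the successors are $X_1g+Ew$ with $|w|\le|g|$. As before, $(P,K)$ is a solution if and only if
\[
\zeta^\top W\zeta+\eta^\top W\eta+2(X_1^\top\zeta+b)^\top(Y\eta+G_2\nu)>0
\]
for all $(\zeta,\eta)\ne0$, $|b|\le|E\zeta|$ and $|\nu|\le|CW\eta|$. The minimum of the term in $\nu$ is $-2|G_2^\top(X_1^\top\zeta+b)||CW\eta|$. This is also the minimum of $2a^\top CW\eta$ subject to $\psi_1\le0$. The condition is therefore \eqref{pos}, and Lemma \ref{lem:S} applies. Convexity follows as in Theorem \ref{thm:main}. \qedp

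\begin{example}
Case (b) is needed here as well. In the concrete instance of Example \ref{ex1}, replace the third sample by two samples with $u=0$, $x=13e_2$ and $v=\pm13$. For $u=0$, $|x|=1$ and $|v|\le|Hx|$ we get $|g|^2=x_1^2+(x_2^2+v^2)/338\le x_1^2+0.01$. So $(I,0)$ is still a solution, by \eqref{e1}. On the other hand, $X_1Y=AW$, $X_1G_2=L$, and the vector $b$ of Example \ref{ex1} satisfies $G_2^\top b=0$ once it is padded with a zero. The same complex vector $\xi$ therefore rules out (a). \qedp
\end{example}

\section{Conclusions}\label{sec:concl}

We have characterized the gains and quadratic Lyapunov functions that ensure absolute stability of all the Lur'e systems consistent with data under an energy bound on the noise. In discrete time and for known $L$, we have also determined the worst-case loss of the common-multiplier LMI, relative to both linear and arbitrary state feedback. All the necessity statements refer to a common quadratic Lyapunov function, and samples of the nonlinearity are required. An exact condition for arbitrary feedback has been obtained only in continuous time, and its discrete-time counterpart is left open.

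\end{document}
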